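# Reaching the Limit of Local-Diameter Regret Bounds in High-Confidence Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCRL3 algorithm of Bourel, Maillard and Talebi (2020) has a regret bound of the form $c\sqrt{T\log(T/\delta)}$, with $c$ of order $D+\sqrt{\sum_{s,a}(D_s^2L_{s,a}\lor 1)}$. Here $D$ is the diameter, $D_s$ a local diameter, and $L_{s,a}$ a local effective support. We determine how far this constant can be reduced. For every communicating transition kernel, we prove a lower bound on $c$ given by an optimal-design problem, and we match it up to a universal factor with a single algorithm. The optimal constant is always $O\big(\sqrt{\sum_{s,a}(1+D_s)}\big)$. Thus the global diameter, the support and the square on the local diameter can all be removed, and examples show that the resulting expression is tight. Finally, we construct kernels whose optimal constant encodes the independence number of a graph. Unless P = NP, no efficiently computable function of the kernel is always within a factor $(\max_s D_s)^{1/2-\varepsilon}$ of the optimal constant.

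## 1. Introduction

We study regret minimization along a single trajectory of an unknown communicating Markov Decision Process (MDP). The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a transition kernel $p$, and reward distributions on $[0,1]$ with means $r$. At time $t$ the learner observes $s_t$, selects $a_t$, receives a reward $R_t$, and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. With $g^\star$ the optimal average reward, the regret is $\mathfrak R(T)=Tg^\star-\sum_{t\le T}R_t$.

Among MDPs of diameter $D$, the minimax regret is $\sqrt{DSAT}$ up to logarithmic factors (Jaksch et al., 2010; Zhang and Ji, 2019). Bourel et al. (2020) observed that distances between the successors of a state are often far smaller than $D$. Their guarantee for UCRL3 has leading term

$$
O\Big(\Big[D+\sqrt{\textstyle\sum_{s,a}(D_s^2L_{s,a}\lor1)}\Big]\sqrt{T\log(T/\delta)}\Big). \tag{1}
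$$

The bracket depends on the kernel alone, so it covers every task that can be posed in a given environment. This paper asks for the smallest function of the kernel that can take its place.

| Algorithm | Coefficient of $\sqrt{T\log(T/\delta)}$ | In Example 1 |
|---|---|---|
| UCRL2 (Jaksch et al., 2010) | $DS\sqrt A$ | $S^2$ |
| UCRL2B (Fruit et al., 2020) | $\sqrt{D\sum_{s,a}K_{s,a}\log T}$ | $S\sqrt{\log T}$ |
| UCRL3 (Bourel et al., 2020) | $D+\sqrt{\sum_{s,a}(D_s^2L_{s,a}\lor1)}$ | $S$ |
| PMEVI-DT (Boone and Zhang, 2024) | $\sqrt{\mathbb S(h^\star)SA}$ | $S$ |
| FOCUS (Zamir et al., 2026) | $\sqrt{SA\,\overline V}$, up to logarithms | $S$ |
| **This paper** | $\sqrt{\Gamma(p)}\le\sqrt{\sum_{s,a}(1+D_s)}$ | $\sqrt S$ |
| **Lower bound (this paper)** | $\sqrt{\Gamma(p)}$, at every kernel | $\sqrt S$ |

*Figure 1. Leading constants, up to universal factors. $K_{s,a}$ is the support size of $p(\cdot|s,a)$, $\mathbb S(h^\star)$ is the span of the optimal bias, and $\overline V$ is the average one-step variance of the optimal value along the trajectory.*

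**Contributions.** An algorithm tailored to one kernel has no transitions to learn. We therefore require guarantees to hold in an arbitrarily small neighborhood. Let $\mathcal U_\eta(p)$ be the set of kernels $q$ with $e^{-\eta}p\le q\le e^\eta p$ entry-wise. Let $\mathcal M_\eta(p)$ be the set of MDPs with such a kernel and arbitrary rewards in $[0,1]$.

**Definition 1 (Optimal leading constant).** *We denote by $c^\star(p)$ the infimum of the numbers $c$ with the following property: for some $\eta>0$ and all large $T$, there is an algorithm satisfying $\mathbb P\big(\mathfrak R(T)>c\sqrt{T\log T}\big)\le 1/T$ in every MDP of $\mathcal M_\eta(p)$.*

Consider any bound $c(p)\sqrt{T\log(T/\delta)}$ with locally uniform lower-order terms, where $c$ is continuous among kernels with a given support, as in (1). Taking $\delta=1/T$ shows that $c(p)\ge c^\star(p)/\sqrt2$. We obtain three results on $c^\star$.

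First, $c^\star(p)$ equals $\sqrt{\Gamma(p)}$ up to a universal factor, for an explicit variational quantity $\Gamma(p)$ (Theorems 1 and 2).

Second, $\Gamma(p)\le\sum_{s,a}(1+D_s)$, and this order is attained (Theorems 3 and 4). The square-root dependence known for the global diameter therefore holds state by state.

Third, it is NP-hard to approximate $c^\star(p)$ within a factor $(\max_sD_s)^{1/2-\varepsilon}$. This holds on a class of kernels where our simple formula achieves the factor $O(\sqrt{\max_sD_s})$, so the exponent is sharp (Corollary 1).

These results concern the leading term at high confidence. We do not determine the optimal coefficient of $\sqrt T$ at a fixed confidence level. Our algorithm serves to show that the lower bound is tight: it enumerates policies, and we do not bound its lower-order term polynomially. Numerical constants are not optimized.

**Related work.** Variance-aware regret bounds appear in Talebi and Maillard (2018) and in the works of Figure 1. The usual route from $D$ to $\sqrt D$ is the law of total variance (Azar et al., 2013), which controls a sum over all state-action pairs by a global quantity. Our Lemma 1 instead controls each pair by its own local diameter. Its proof is a discrete version of the Tanaka-formula argument for local times.

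Lower bounds of order $\sqrt{AT\log(1/\delta)}$ for bandits are due to Gerchinovitz and Lattimore (2016). Elimination based on optimal design is standard for linear bandits (Lattimore and Szepesvári, 2020, Chapter 22). Wagenmaker et al. (2021) use a design value maximized over near-optimal sets of arms, and $\Gamma$ has the same structure. It is also similar in spirit to the constrained decision-estimation coefficient of Foster et al. (2023).

Boone and Maillard (2025) derive the logarithmic regret lower bound of a fixed communicating MDP and show that computing it is hard. We study a different quantity, which is a worst case over rewards, and obtain a sharp approximation threshold.

**Notations.** We write $z=(s,a)\in\mathcal Z:=\mathcal S\times\mathcal A$, $s_z=s$ and $p_z=p(\cdot|s,a)$. For $f:\mathcal S\to\mathbb R$, the mean and variance of $f$ under $p_z$ are $p_zf$ and $V_z(f)$. Its drift is $\partial_zf=p_zf-f(s_z)$ and its span is $\mathbb S(f)=\max f-\min f$. A superscript, as in $V^q_z$, indicates a kernel other than $p$. The number of visits to $z$ in $t$ steps is $N_t(z)$. Finally, $x_+=x\lor0$ and $0/0=0$.

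## 2. Background: Local Diameters and Occupancy Measures

Let $\tau(x,y)$ be the minimal expected time needed to reach $y$ from $x$, so that $D=\max_{x,y}\tau(x,y)$. Following Bourel et al. (2020), $D_s$ is the maximum of $\tau(x,y)$ over $x,y\in\bigcup_a\operatorname{supp}p(\cdot|s,a)$, and $L_z=\big(\sum_x\sqrt{p_z(x)(1-p_z(x))}\big)^2$.

We call a function $h$ *admissible* if $\partial_zh\le1$ for all $z$. Optional stopping then gives $h(y)-h(x)\le\tau(x,y)$. Hence $\mathbb S(h)\le D$, and $h$ varies by at most $D_s$ over the successors of $s$.

An *occupancy measure* is a probability vector $\mu$ on $\mathcal Z$ such that $\sum_z\mu_z\partial_zf=0$ for all $f$. These vectors form a polytope $\mathcal P(p)$. A *circuit* $\gamma\subset\mathcal Z$ is the set of pairs used by a deterministic stationary policy in one of its recurrent classes, and $\mu^\gamma(p)$ is the corresponding stationary law. The set of circuits depends only on the support of $p$.

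We use three standard facts (Puterman, 1994, Chapters 8–9). The polytope $\mathcal P(p)$ is the convex hull of the $\mu^\gamma(p)$. The optimal gain is $g^\star=\max_{\mu\in\mathcal P(p)}\mu\cdot r$. There is a bias function $h^\star$ whose gaps $\Delta_z=g^\star-r_z-\partial_zh^\star$ are all nonnegative. In particular, $h^\star$ is admissible, and $g^\star-\mu\cdot r=\mu\cdot\Delta$ for all $\mu\in\mathcal P(p)$.

## 3. The Optimal Leading Constant

Two observations explain why (1) can be improved.

(i) Separate confidence intervals allow every pair to deviate by $\sqrt{\log(1/\delta)}$ standard errors at once. An event of probability $\delta$ only has a total budget of order $\log(1/\delta)$, shared among the pairs. At high confidence, what matters is the variance of the estimated gain of a whole policy.

(ii) The variance of the bias at a pair can be of order $D_s^2$, but no policy can play such a pair more than a fraction $O(1/D_s)$ of the time.

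### 3.1. Regret Lower Bound

For a nonempty polytope $Q$ of probability vectors and positive weights $\sigma_z^2$, define the design value

$$
\rho(Q,\sigma^2)=\inf_{\lambda\in Q}\ \sup_{\mu\in Q}\ \sum_z\frac{\mu_z^2\sigma_z^2}{\lambda_z}.
$$

The sum is the variance, per unit of time, with which the gain of $\mu$ is estimated when pairs are sampled with frequencies $\lambda$. By convexity, the supremum is attained at a vertex of $Q$.

**Definition 2 (Design complexity).** *For an admissible $h$, let $\mathcal Z_h=\{z:\partial_zh\ge-1\}$. We set*

$$
\Gamma(p)=\sup_{h,Q}\ \rho\big(Q,\,1+V(h)\big),
$$

*where $h$ is admissible and $Q\subset\mathcal P(p)$ is a nonempty polytope of measures supported on $\mathcal Z_h$.*

The set $\mathcal Z_h$ consists of pairs that bounded rewards can make simultaneously optimal, with a bias proportional to $h$. By Cauchy–Schwarz, $\Gamma(p)\ge1$.

**Theorem 1 (Lower bound at every kernel).** *There is a universal $\delta_0>0$ with the following property. For every communicating $p$ and $\eta>0$ there is $T_0$ such that, for all $T\ge T_0$, all $\delta\in[1/T,\delta_0]$ and every algorithm, some MDP in $\mathcal M_\eta(p)$ satisfies*

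$$
\mathbb P\Big(\mathfrak R(T)>10^{-3}\sqrt{\Gamma(p)\,T\log(1/\delta)}\Big)>\delta .
$$

The algorithm may know $p$, $\eta$, $T$ and $\delta$. In particular, it may know the support of every transition.

### 3.2. A Matching Algorithm

Algorithm 1 stops after $T$ steps. If one of its instructions is undefined, for instance for lack of samples, it acts arbitrarily until then.

> **Algorithm 1:** $\texttt{ELIM}(T,\delta)$
>
> **Initialize:** Set $\ell=\log\big(8(2A+1)^S\log(T)/\delta\big)$ and $\varepsilon_k=2^{-k}T^{-1/10}$.
>
> **Pilot:** Play uniformly random actions for $\lceil T^{2/5}\rceil$ steps. Let $(\bar q,\bar r)$ be the empirical MDP, with optimal gain $\bar g$ and bias $\bar h$. Set $\bar\mu^\gamma=\mu^\gamma(\bar q)$ and $\bar\sigma_z^2=1+V_z^{\bar q}(\bar h)$. Let $\mathcal C_0$ be the set of circuits with $\bar\mu^\gamma\cdot\bar r\ge\bar g-\varepsilon_0/2$.
>
> **For** phases $k=0,1,\dots$:
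>
> 1. Choose a distribution $\omega$ on $\mathcal C_k$, with all $\omega_\gamma\ge1/(2|\mathcal C_k|)$, that minimizes $\max_{\gamma\in\mathcal C_k}\sum_z(\bar\mu^\gamma_z)^2\bar\sigma_z^2/\lambda_z$, where $\lambda=\sum_\gamma\omega_\gamma\bar\mu^\gamma$. Let $\rho_k$ be the minimum and $m_k=2^{22}\rho_k\ell/\varepsilon_k^2$.
> 2. For each $\gamma\in\mathcal C_k$, run $\pi_\gamma$ for $\lceil\omega_\gamma m_k\rceil$ steps. This policy follows $\gamma$ on its states and is uniform elsewhere.
> 3. Estimate $(\hat q_z,\hat r_z)$ from the first $n_z=\lceil m_k\lambda_z/8\rceil$ visits to $z$ in this phase. Set $\hat g_\gamma=\mu^\gamma(\hat q)\cdot\hat r$.
> 4. Set $\mathcal C_{k+1}=\{\gamma\in\mathcal C_k:\hat g_\gamma\ge\max_{\gamma'\in\mathcal C_k}\hat g_{\gamma'}-\varepsilon_k/8\}$.

The full learner runs $\texttt{ELIM}(2^j,\delta/(2j^2))$ for $j=1,2,\dots$. Its only inputs are $S$, $A$ and $\delta$.

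**Theorem 2 (Time-uniform upper bound).** *There is a universal $C$ with the following property. For every communicating $p$ there are $\eta>0$ and $B<\infty$ such that, for all $\delta\in(0,1)$ and every MDP in $\mathcal M_\eta(p)$, with probability at least $1-\delta$, simultaneously for all $T\ge3$,*

$$
\mathfrak R(T)\le C\sqrt{\Gamma(p)\,T\,\big(\log(1/\delta)+S\log(3A)+\log\log T\big)}+B\log^{20}(e/\delta).
$$

The leading terms of the two theorems match once $\log(1/\delta)\ge S\log(3A)+\log\log T$. In particular,

$$
10^{-3}\sqrt{\Gamma(p)}\le c^\star(p)\le C\sqrt{\Gamma(p)}. \tag{2}
$$

### 3.3. Regret Bound in Terms of Local Diameters

The next lemma makes observation (ii) precise.

**Lemma 1 (Local variance budget).** *For every admissible $h$, every $\mu\in\mathcal P(p)$ and every $z=(s,a)$, we have $\mu_zV_z(h)\le D_s$.*

We combine it with a weighted form of the argument of Kiefer and Wolfowitz (1960).

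**Lemma 2 (Weighted design).** *For every $Q$ and $\sigma^2$, we have $\rho(Q,\sigma^2)\le\sum_z\max_{\mu\in Q}\mu_z\sigma_z^2$.*

**Theorem 3 (Local diameters enter linearly).** *For every communicating kernel,*

$$
\sum_z\max_{\mu\in\mathcal P(p)}\mu_z^2\ \le\ \Gamma(p)\ \le\ \sum_{s,a}\Big(1+\min\{D_s,\ D_s^2L_{s,a}\}\Big).
$$

The right-hand side is at most $2\sum_{s,a}(D_s^2L_{s,a}\lor1)$ and at most $(1+D)SA$. The leading constant of Theorem 2 therefore refines both that of UCRL3 and the minimax one.

## 4. Illustrative Environments

**RiverSwim.** In the $S$-state RiverSwim of Bourel et al. (2020), moving one state to the left takes one step. Moving one state to the right takes at most $10/3$ steps on average, so $D_s\le20/3$. Every state is one of its own successors. By returning to $s$ after each play, the learner can thus play $(s,a)$ with frequency at least $1/(1+D_s)$. Theorem 3 and (2) give $c^\star=\Theta(\sqrt S)$, whereas the bracket in (1) is $\Theta(S)$.

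**Lottery environments.** Take a connected graph $G$ with $n\ge2$ vertices, and numbers $d_v\ge1$. Each vertex $v$ contributes three states $x_v,y_v^+,y_v^-$. As in the construction of Jaksch et al. (2010), the states $y_v^\pm$ are slow to leave. The actions are as follows.

- At $y_v^\pm$, one *exit* action leads to $x_v$ with probability $1/d_v$ and otherwise stays. All other actions are self-loops.
- At $x_v$, for each neighbor $u$, one *move* leads to $x_u$.
- In the *guarded* version only, $x_v$ has one *test* for each neighbor $u$ and each pair of signs $i,j$. It leads to $y_v^i$ or $y_u^j$, each with probability $1/2$.
- All remaining actions at $x_v$ are *lotteries*. They lead to $y_v^+$ or $y_v^-$, each with probability $1/2$.

Every pair has at most two successors.

**Theorem 4 (Lottery environments).** *In both cases below, the three states of each vertex $v$ have local diameter in $[d_v,2d_v+4]$.*

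*(i) Let $G$ be an unguarded path, let $A\ge4$, and let the $d_v$ be arbitrary. Then*

$$
\Gamma(p)\ge\frac1{84}\sum_{s,a}(1+D_s).
$$

*(ii) Let $G$ be guarded, with maximum degree at most an integer $d$ and independence number $\alpha(G)$. Let $d_v=d$ for all $v$, and $A=10d^2$. Then*

$$
\tfrac14\,dA\,\alpha(G)\le\Gamma(p)\le28\,dA\,\alpha(G).
$$

Part (i) shows that the dependence on local diameters in Theorem 3 cannot be improved, however unequal they are.

**Example 1.** In (i), take $A=4$, $d_1=n$, and $d_v=1$ for $v\ne1$. Then $c^\star=\Theta(\sqrt S)$. Now give reward $1$ to the exit action of $y_1^+$ and reward $0$ to all other pairs. The diameter, the bias span and the average one-step variance under an optimal policy are all $\Theta(S)$. This gives the last column of Figure 1, where every earlier bound is loose by a factor of order at least $\sqrt S$.

In part (ii), the tests prevent two adjacent vertices from being hard to learn under the same reward function. This limits what any computable formula can achieve.

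Let $D_{\rm loc}=1\lor\max_sD_s$, and call a kernel *lazy* if at least half of its pairs are self-loops. Lottery environments are lazy. On lazy kernels, Theorem 3 gives $\Gamma(p)\ge SA/2$. Hence $\sqrt{\sum_{s,a}(1+D_s)}$ is within a factor $O(\sqrt{D_{\rm loc}})$ of $c^\star(p)$.

**Corollary 1 (Limit of computable bounds).** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time computable function $c$ satisfies*

$$
c^\star(p)\le c(p)\le O\big(D_{\rm loc}^{1/2-\varepsilon}\big)\,c^\star(p)
$$

*for all lazy communicating kernels with rational entries and at most two successors per pair.*

The same construction transfers hardness results for independent sets in bounded-degree graphs, such as that of Chan (2016), to kernels in which $A$ and $D_{\rm loc}$ do not grow with $S$.

## 5. Conclusion

We identified, up to a universal factor, the best leading constant that a high-confidence regret bound can assign to each transition kernel. In terms of local diameters, the constant of UCRL3 can be reduced to $\sqrt{\sum_{s,a}(1+D_s)}$ and no further. On lazy kernels, this formula also has essentially the best worst-case approximation ratio available in polynomial time, unless P = NP. It remains open to attain it with an efficient algorithm and polynomial lower-order terms.

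## A. Concentration and Perturbation Inequalities

Throughout the appendix, $O_p$ and $\Omega_p$ hide constants that depend only on $p$, while $O$ hides universal constants.

For a number $g$ and a function $f$, let $\kappa_z=g-r_z-\partial_zf$, with the drift taken under the true kernel. Telescoping gives

$$
\sum_{i\le t}(g-R_i)=\sum_{i\le t}\kappa_{z_i}+f(s_{t+1})-f(s_1)-X_t, \tag{3}
$$

where $X_t$ is the martingale whose increments are the centered variables $R_i+f(s_{i+1})$. These increments are bounded by $1+\mathbb S(f)$. Their conditional variances satisfy $v_i\le\frac12+2V_{z_i}(f)$, again under the true kernel.

Let $0<\theta\le1/(1+\mathbb S(f))$. Since $e^y\le1+y+y^2$ for $y\le1$, Ville's inequality gives, for either choice of sign,

$$
\mathbb P\Big(\exists t:\ \pm X_t>\theta\sum_{i\le t}v_i+x/\theta\Big)\le e^{-x}. \tag{4}
$$

We also use the standard change of measure (see Domingues et al., 2021). Let $\nu\le T$ be a stopping time and $E$ an event determined by the first $\nu$ steps. For two MDPs $M$ and $M'$,

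$$
\sum_z\mathbb E_M[N_\nu(z)]\,\mathrm{KL}_z\ \ge\ \mathbb P_M(E)\log\frac1{\mathbb P_{M'}(E)}-\log2, \tag{5}
$$

where $\mathrm{KL}_z$ is the divergence from $M$ to $M'$ of the law of the reward and next state at $z$.

**Lemma 3 (Entry-wise perturbation; cf. O'Cinneide, 1993).** *If $q'\in\mathcal U_\eta(q)$, then $\mu^\gamma(q')\le e^{2S\eta}\mu^\gamma(q)$ and $V_z^{q'}(f)\le e^\eta V_z^q(f)$. In particular, with $\eta_0=1/(8S)$, these quantities vary by a factor of at most $2$ over $\mathcal U_{\eta_0}(p)$.*

**Proof of Lemma 3.** By the Markov chain tree theorem, each stationary probability is a ratio of two polynomials in the transition probabilities. Both have nonnegative coefficients and degree less than $S$, which gives the first claim. For the second, $V_z^{q'}(f)\le q'_z(f-q_zf)^2\le e^\eta V_z^q(f)$. ∎

**Lemma 4 (Visit counts).** *Run the uniform policy, or a policy $\pi_\gamma$, under a kernel in $\mathcal U_{\eta_0}(p)$ and from any state. Let $\mu$ be its stationary law on pairs. For $T$ large enough in terms of $p$, with probability at least $1-\exp(-\Omega_p(T^{1/10}))$,*

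$$
|N_t(z)-t\mu_z|\le t\mu_z/2+T^{1/10}\qquad\text{for all }z\text{ and all }t\le T .
$$

**Proof of Lemma 4.** The chain of pairs has one recurrent class, and its positive transition probabilities are $\Omega_p(1)$. The hitting time of a fixed recurrent pair therefore has a geometric tail with rate $\Omega_p(1)$. This proves the claim when $\mu_z=0$.

It also shows that the Poisson equation for the indicator of $z$ has a solution bounded by $O_p(1)$. So $N_t(z)-t\mu_z$ is within $O_p(1)$ of a martingale with increments $O_p(1)$. If $\mu_z>0$, then $\mu_z=\Omega_p(1)$, and Azuma's inequality bounds the failure probability at time $t$ by $2\exp(-\Omega_p((t+T^{1/10})^2/t))$. A union bound over $z$ and $t$ concludes. ∎

## B. Local Diameters: Proof of Lemmas 1 and 2 and Theorem 3

**Proof of Lemma 1.** Let $c=p_zh$ and $\varphi=(h-c)_+$. For each pair $z'$, Jensen's inequality gives $J_{z'}:=p_{z'}\varphi-(p_{z'}h-c)_+\ge0$. Applying the invariance of $\mu$ first to $\varphi$ and then to $h$, we get

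$$
\begin{aligned}
\mu_zJ_z\le\sum_{z'}\mu_{z'}J_{z'}&=\sum_{z'}\mu_{z'}\big[(h(s_{z'})-c)_+-(p_{z'}h-c)_+\big]\\
&\le\sum_{z'}\mu_{z'}(-\partial_{z'}h)_+=\sum_{z'}\mu_{z'}(\partial_{z'}h)_+\le1 .
\end{aligned}
$$

Let $Y=h(X)-c$ with $X\sim p_z$. Then $J_z=\mathbb E[Y_+]=\mathbb E[(-Y)_+]$, so

$$
V_z(h)=\mathbb E[Y^2]\le(\max Y-\min Y)J_z\le D_sJ_z .
$$

Multiplying by $\mu_z$ gives the result. ∎

**Proof of Lemma 2.** Let $b_z=\max_{\mu\in Q}\mu_z\sigma_z^2$, and discard the coordinates where $b_z=0$. Let $\lambda$ maximize $\sum_zb_z\log\lambda_z$ over $Q$. Its coordinates are positive, and first-order optimality gives $\sum_zb_z\mu_z/\lambda_z\le\sum_zb_z$ for all $\mu\in Q$. It remains to note that $\mu_z^2\sigma_z^2\le b_z\mu_z$. ∎

**Proof of Theorem 3.** Let $h$ be admissible, and let $X,X'\sim p_z$ be independent. Then

$$
V_z(h)=\tfrac12\mathbb E\big[(h(X)-h(X'))^2\big]\le D_s^2\sum_xp_z(x)(1-p_z(x))\le D_s^2L_z .
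$$

Together with Lemma 1, this gives $\mu_z(1+V_z(h))\le1+\min\{D_s,D_s^2L_z\}$. Lemma 2 now yields the upper bound.

For the lower bound, take $h=0$ and $Q=\mathcal P(p)$, and let $u_z=\max_{\mu\in Q}\mu_z$. For any probability vector $\lambda$, the supremum over $\mu$ is at least $\max_zu_z^2/\lambda_z\ge\sum_zu_z^2$. ∎

## C. Regret Lower Bound: Proof of Theorem 1

Write $\Gamma=\Gamma(p)$, which is finite by Theorem 3. Choose $h$ and $Q$ as in Definition 2 with $\rho(Q,\sigma^2)\ge\Gamma/2$, where $\sigma_z^2=1+V_z(h)$. Let $\mathcal Y\subset\mathcal Z_h$ be the union of the supports of the measures in $Q$. Set

$$
\Lambda=\log(1/\delta),\qquad\varepsilon=10^{-3}\sqrt{\Gamma\Lambda/T}.
$$

We choose the universal constant $\delta_0$ so that $\delta\le\delta_0$ implies $\varepsilon^2T\ge16\Gamma$. Since $\Lambda\le\log T$, all statements "for large $T$" below are uniform in $\delta$.

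Suppose, for a contradiction, that some algorithm has $\mathbb P(\mathfrak R(T)>\varepsilon T)\le\delta$ throughout $\mathcal M_\eta(p)$.

**Step 1: A price for each pair.** For $\lambda\in(0,\infty)^{\mathcal Y}$, let $F(\lambda)=\max_{\mu\in Q}\sum_{z\in\mathcal Y}\mu_z^2\sigma_z^2/\lambda_z$. The set $\{F<\Gamma/2\}$ is nonempty, open, convex and disjoint from $Q$. So there are $w^0\ne0$ and $b$ with $w^0\cdot\mu\le b<w^0\cdot\lambda$ whenever $\mu\in Q$ and $F(\lambda)<\Gamma/2$.

That set is stable under increasing a coordinate, so $w^0\ge0$. The definition of $\mathcal Y$ then forces $b>0$, and we rescale to $b=1$. By homogeneity, $F(\lambda)\ge\Gamma/(2\,w^0\cdot\lambda)$ for all $\lambda$.

Applying Definition 2 to a singleton gives $\mu\cdot\sigma^2\le\Gamma$ for $\mu\in Q$. Thus the vector $w=\frac12(w^0+\sigma^2/\Gamma)$ on $\mathcal Y$ satisfies

$$
w\cdot\mu\le1\ \text{ for }\mu\in Q,\qquad w_z\ge\frac{\sigma_z^2}{2\Gamma},\qquad F(\lambda)\ge\frac{\Gamma}{4\,w\cdot\lambda}. \tag{6}
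$$

**Step 2: The reference MDP.** Let $M$ have kernel $p$ and Bernoulli rewards, independent of the next state, with means

$$
r_z=\tfrac12-\tfrac18\partial_zh-\varepsilon w_z\quad(z\in\mathcal Y),\qquad r_z=0\quad(z\notin\mathcal Y).
$$

For large $T$ we have $r_z\in[\frac13,\frac23]$ on $\mathcal Y$. Evaluating any $\mu\in Q$ shows that $g^\star(M)\ge\frac12-\varepsilon$.

Apply (3) with $g=\frac12$ and $f=h/8$. Then $\kappa_z=\varepsilon w_z$ on $\mathcal Y$, and $\kappa_z\ge\frac38$ elsewhere. By (6), for large $T$, every pair satisfies $\sigma_z^2\le2\Gamma\kappa_z/\varepsilon$. Also $v_i\le\sigma_{z_i}^2$. Define

$$
\Phi_t=\sum_{i\le t}\kappa_{z_i},\qquad\Psi=\sum_{i\le T}\big(\tfrac12-R_i\big).
$$

By (4) with $\theta=\varepsilon/(4\Gamma)$, with probability at least $1-e^{-2}$ we have $X_T\le\Phi_T/2+8\Gamma/\varepsilon$. For large $T$, both $8\Gamma/\varepsilon$ and $\mathbb S(f)$ are at most $\varepsilon T/2$. On this event, (3) gives $\Psi\ge\Phi_T/2-\varepsilon T$.

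The assumed guarantee gives $\Psi\le2\varepsilon T$ with probability at least $1-\delta$. Hence the event

$$
E=\{\Phi_T\le6\varepsilon T,\ \Psi\ge-\varepsilon T\}
$$

satisfies $\mathbb P_M(E)\ge\frac12$.

**Step 3: An under-explored policy.** Let $\nu$ be the first time at which $\Phi_t>6\varepsilon T$, capped at $T$. Since $\Phi_t$ is nondecreasing, $E$ is determined by the first $\nu$ steps.

For $z\in\mathcal Y$, set $n_z=\mathbb E_M[N_\nu(z)]+T^{3/4}$. We have $\sum_{z\in\mathcal Y}w_zN_\nu(z)\le6T+\max_zw_z$, so $w\cdot n\le7T$ for large $T$. By (6), some $\mu\in Q$ satisfies

$$
v:=\sum_{z\in\mathcal Y}\frac{\mu_z^2\sigma_z^2}{n_z}\ge\frac{\Gamma}{28T}.
$$

**Step 4: The alternative MDP.** Let $\theta_z=80\varepsilon\mu_z/(vn_z)$ on $\mathcal Y$, and $\theta_z=0$ elsewhere. Let $M'$ have Bernoulli rewards and kernel $q$ given by

$$
r'_z=r_z+\theta_z/8,\qquad q_z(x)=p_z(x)\big(1+\theta_z(h(x)-p_zh)\big).
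$$

Since $\theta_z=O_p(T^{-1/4}\sqrt{\log T})$, for large $T$ we have $M'\in\mathcal M_{\min\{\eta,\eta_0\}}(p)$.

Decompose $\mu$ into circuits and apply Lemma 3 to each of them. This gives $\mu'\in\mathcal P(q)$ with $\mu/2\le\mu'\le2\mu$. On $\mathcal Y$ we have $r'_z+\partial^q_zf=\frac12-\varepsilon w_z+\theta_z\sigma_z^2/8$. Moreover, $\sum_z\mu_z\theta_z\sigma_z^2=80\varepsilon$. Therefore

$$
g^\star(M')\ge\mu'\cdot r'\ge\tfrac12-2\varepsilon+5\varepsilon=\tfrac12+3\varepsilon .
$$

On $E$, the regret in $M'$ is at least $3\varepsilon T+\Psi\ge2\varepsilon T$. It follows that $\mathbb P_{M'}(E)\le\delta$.

**Step 5: Change of measure.** For large $T$ we have $r'_z\in[\frac14,\frac34]$ on $\mathcal Y$. The divergence between the rewards is thus at most $(\theta_z/8)^2/(r'_z(1-r'_z))\le\theta_z^2$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$, the divergence between the transitions is at most $\theta_z^2V_z(h)$. Then (5) gives

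$$
\frac\Lambda2-\log2\le\sum_{z\in\mathcal Y}n_z\theta_z^2\sigma_z^2=\frac{6400\,\varepsilon^2}{v}\le0.18\,\Lambda .
$$

This is false for $\delta\le\delta_0$, which completes the proof. ∎

## D. Regret Analysis of Algorithm 1: Proof of Theorem 2

The diameters of the kernels in $\mathcal U_{\eta_0}(p)$ are bounded by some $D'=O_p(1)$, with $D'\ge1$. Let $\eta=\min\{\eta_0/2,1/(8D')\}$. Consider an MDP in $\mathcal M_\eta(p)$, with kernel $q$, bias $h^\star$ and gaps $\Delta$. Write

$$
\Gamma=\Gamma(p),\qquad\mu^\gamma=\mu^\gamma(q),\qquad\sigma_z^2=1+V_z^q(h^\star),\qquad\operatorname{gap}(\gamma)=\mu^\gamma\cdot\Delta .
$$

We first analyze one call $\texttt{ELIM}(T,\delta)$, started from any state. We assume that $T$ is large in terms of $p$ and that $\log(1/\delta)\le T^{1/20}$. We show that, with probability at least $1-\delta$,

$$
\max_{t\le T}\mathfrak R(t)=O\big(\sqrt{\Gamma T\ell}\big). \tag{7}
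$$

Since $\rho_k\ge1$, we have $m_k\ge4^kT^{1/5}$. There are thus at most $2\log T$ phases and $O_p(\log T)$ runs of a policy. Call an event *typical* if it fails with probability $\exp(-\Omega_p(T^{1/10}))$. We use $O_p(\log T)$ typical events, including the conclusion of Lemma 4 for every run. Together they fail with probability at most $\delta/2$.

**Control of the pilot.** By Lemma 4, each pair is visited $\Omega_p(T^{2/5})$ times. By Hoeffding's inequality and a union bound over sample sizes, typically all entries of $\bar q-q$ and $\bar r-r$ are at most $T^{-3/20}$ in absolute value.

Then $\bar q\in\mathcal U_{2\eta}(p)$, and by Lemma 3 the gain of every circuit is estimated within $O_p(T^{-3/20})$. So $\mathcal C_0$ contains all optimal circuits, and each of its members has $\operatorname{gap}(\gamma)\le\varepsilon_0$.

Let $\mathcal Y$ be the union of the circuits in $\mathcal C_0$. Stationary probabilities on a circuit are $\Omega_p(1)$. Hence, on $\mathcal Y$, the gaps of both the true and the empirical MDP are $O_p(\varepsilon_0)$. Subtracting their definitions gives $|\partial_z^q(\bar h-h^\star)|=O_p(\varepsilon_0)$ on $\mathcal Y$.

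By optional stopping within a circuit of $\mathcal C_0$, the function $\bar h-h^\star$ varies by $O_p(\varepsilon_0)$ over the states of that circuit. These states include all successors of its pairs. Consequently $|\sigma_z^2-\bar\sigma_z^2|=O_p(\varepsilon_0)$ on $\mathcal Y$, and for large $T$,

$$
\sigma_z^2\le2\bar\sigma_z^2\qquad(z\in\mathcal Y). \tag{8}
$$

**Control of the designs.** We have $\partial^{\bar q}_z\bar h\le1$ for all $z$, and $\partial^{\bar q}_z\bar h\ge-1-O_p(\varepsilon_0)$ on $\mathcal Y$. The choice of $\eta$ gives $|(p_z-\bar q_z)\bar h|\le\frac12$. Thus $\bar h/2$ is admissible for $p$, and $\mathcal Y\subset\mathcal Z_{\bar h/2}$.

By Lemma 3, $\bar\sigma_z^2\le8(1+V_z(\bar h/2))$, and $\bar\mu^\gamma$ is within a factor $2$ of $\mu^\gamma(p)$. Definition 2 then gives

$$
\rho\big(\operatorname{conv}\{\bar\mu^\gamma:\gamma\in\mathcal B\},\bar\sigma^2\big)\le64\Gamma\qquad\text{for every nonempty }\mathcal B\subset\mathcal C_0 .
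$$

Averaging a design with the uniform one at most doubles its value. Taking $\mathcal B=\mathcal C_k$, and then taking singletons together with (8), we obtain

$$
\rho_k\le128\Gamma,\qquad\mu^\gamma\cdot\sigma^2\le256\Gamma\quad(\gamma\in\mathcal C_0). \tag{9}
$$

**Control of the eliminations.** We show by induction that $\mathcal C_k$ contains all optimal circuits, and only circuits with gap at most $\varepsilon_k$. The case $k=0$ was proved above.

Condition on the history before phase $k$. We may suppose that the successive outcomes of each pair in this phase are drawn in advance, independently. On the pairs belonging to circuits of $\mathcal C_k$, we have $\lambda_z=\Omega_p(1)$. By Lemmas 3 and 4, a completed phase visits such a pair at least $m_k\lambda_z/4-O_p(T^{1/10})\ge n_z$ times.

Since $n_z=\Omega_p(T^{1/5})$, typically the estimated rows $\hat q_z$ satisfy the constraints defining $\mathcal U_{\eta_0}(p)$. Then $\hat\mu^\gamma:=\mu^\gamma(\hat q)$ is within a factor $2$ of $\mu^\gamma$.

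Let $\xi_z=\hat r_z-r_z+(\hat q_z-q_z)h^\star$. The invariance of $\hat\mu^\gamma$ under $\hat q$ gives the exact identity

$$
\hat g_\gamma=g^\star-\hat\mu^\gamma\cdot\Delta+\hat\mu^\gamma\cdot\xi . \tag{10}
$$

Fix $\gamma\in\mathcal C_k$ and a sign for each of its pairs. The variable $\sum_{z\in\gamma}\pm\mu_z^\gamma\xi_z$ is a sum of independent centered terms, one per sample, each bounded by $O_p(1/m_k)$. By (8), its variance is at most

$$
\sum_{z\in\gamma}\frac{2(\mu_z^\gamma)^2\sigma_z^2}{n_z}\le\frac{128\rho_k}{m_k}=\frac{\varepsilon_k^2}{2^{15}\ell}.
$$

By Bernstein's inequality, with probability at least $1-e^{-\ell}$ it is at most $\varepsilon_k/128+O_p(\varepsilon_k^2)\le\varepsilon_k/64$.

There are at most $(2A+1)^S$ signed circuits. So, outside an event of probability $\delta/4$ covering all phases, we have $\sum_z\mu_z^\gamma|\xi_z|\le\varepsilon_k/64$ for every $\gamma\in\mathcal C_k$. This implies $|\hat\mu^\gamma\cdot\xi|\le\varepsilon_k/32$.

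The gaps $\Delta_z$ vanish on an optimal circuit. By (10), such a circuit has $\hat g_\gamma\ge g^\star-\varepsilon_k/32$. Every circuit of $\mathcal C_k$ has $\hat g_\gamma\le g^\star-\operatorname{gap}(\gamma)/2+\varepsilon_k/32$. Hence optimal circuits survive, and every survivor has $\operatorname{gap}(\gamma)\le3\varepsilon_k/8\le\varepsilon_{k+1}$. This completes the induction.

**Control of the regret.** We apply (3) with $g=g^\star$ and $f=h^\star$. Let $t_k$ be the time spent in phase $k$. By (9), $t_k\le2m_k=O(\Gamma\ell/\varepsilon_k^2)$. Lemma 4 gives

$$
\sum_{i\le T}\Delta_{z_i}\le\frac32\sum_kt_k\varepsilon_k+O_p(T^{2/5}).
$$

Let $\varepsilon=\sqrt{\Gamma\ell/T}$. The phases with $\varepsilon_k\le\varepsilon$ contribute at most $\varepsilon T$ to the sum over $k$. The others contribute a geometric series bounded by $O(\Gamma\ell/\varepsilon)$. For large $T$, the total is $O(\sqrt{\Gamma T\ell})$.

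In the same way, Lemma 4 and (9) give $\sum_{i\le T}\sigma^2_{z_i}=O(\Gamma T)$. We have $v_i\le2\sigma_{z_i}^2$. So (4) with $\theta=\sqrt{\ell/(\Gamma T)}$ gives $\max_{t\le T}(-X_t)=O(\sqrt{\Gamma T\ell})$, outside an event of probability $e^{-\ell}\le\delta/4$. Finally, $\mathbb S(h^\star)\le D'$. This proves (7).

**Summing over calls.** There is $B=O_p(1)$ such that the assumptions of (7) hold for the $j$-th call whenever $2^j\ge\frac B2\log^{20}(e/\delta)$. The earlier calls last at most $B\log^{20}(e/\delta)$ steps in total, and each step adds at most $1$ to the regret.

The later calls fail with total probability at most $\sum_j\delta/(2j^2)\le\delta$. A call started by time $T$ has $2^j\le2T$, and its value of $\ell$ is $O(\log(1/\delta)+S\log(3A)+\log\log T)$. Summing (7) over these calls proves the theorem. ∎

## E. Lottery Environments: Proof of Theorem 4 and Corollary 1

**Proof of Theorem 4.**

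*Local diameters.* Leaving $y_v^\pm$ takes at least $d_v$ steps on average. Each of the three states of $v$ has one of $y_v^\pm$ among its successors, together with some other state. This gives the lower bound.

Starting from $x_v$, a prescribed state $y_v^i$ is reached by playing a lottery and returning after each failure. The expected time $t$ solves $t=1+(d_v+t)/2$, so $t=d_v+2$. Travelling between two successors of a state requires at most one exit, two moves and one such search. In the unguarded case, the exit and the search take place at $v$. In the guarded case, all the $d_u$ are equal. Either way, the total is at most $2d_v+4$.

*Lower bounds on $\Gamma$.* Let $I$ be the set of all vertices in case (i), and a maximum independent set in case (ii). Define

$$
h(x_v)=0,\qquad h(y_v^-)=-d_v,\qquad h(y_v^+)=\begin{cases}d_v&\text{if }v\in I,\\-d_v&\text{otherwise.}\end{cases}
$$

Moves and self-loops have drift $0$, and exits have drift $\pm1$. Lotteries have drift $0$ at vertices of $I$, and negative drift elsewhere. Tests have nonpositive drift because $I$ is independent. So $h$ is admissible.

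Each lottery $z$ at a vertex $v\in I$, together with the two exits of $v$, forms a circuit contained in $\mathcal Z_h$. This circuit gives $z$ the mass $1/(1+d_v)$, and $V_z(h)=d_v^2$.

Let $Q$ be the convex hull of the stationary laws of these circuits. A mixture with weights $\omega_z$ has $\lambda_z=\omega_z/(1+d_v)$. Each vertex has at least $A/2$ lotteries. Writing $v$ for the vertex of $z$, the value of this design is at least

$$
\max_z\frac{1+d_v^2}{(1+d_v)\,\omega_z}\ \ge\ \sum_z\frac{1+d_v^2}{1+d_v}\ \ge\ \frac A4\sum_{v\in I}d_v .
$$

This is the lower bound in (ii). It also proves (i), since $\sum_{s,a}(1+D_s)\le3A\sum_v(2d_v+5)\le21A\sum_vd_v$.

*Upper bound in (ii).* Fix any admissible $h$, and let $H_v=\frac12|h(y_v^+)-h(y_v^-)|$. The lotteries at $v$ have variance $H_v^2$. Call $v$ *active* if these lotteries belong to $\mathcal Z_h$ and $H_v>2$.

We claim that the active vertices form an independent set. Suppose that $u$ and $v$ are active and adjacent, with $h(x_v)\le h(x_u)$. Since their lotteries have drift at least $-1$,

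$$
\max_ih(y_v^i)\ge h(x_v)-1+H_v,\qquad\max_jh(y_u^j)\ge h(x_v)-1+H_u .
$$

The corresponding test at $x_v$ has drift at least $-1+(H_u+H_v)/2>1$. This contradicts admissibility and proves the claim.

All local diameters are at most $6d$. By Lemmas 1 and 2, every $Q$ supported on $\mathcal Z_h$ satisfies

$$
\rho\big(Q,1+V(h)\big)\le3nA+\sum_{z\in\mathcal Z_h}\min\{V_z(h),6d\}.
$$

Deterministic pairs contribute nothing to the sum. There are at most $6dn$ tests and exits, and they contribute at most $36d^2n\le4nA$. Lotteries at inactive vertices contribute at most $4nA$. Those at active vertices contribute at most $6dA\,\alpha(G)$.

The greedy construction of an independent set gives $n\le(d+1)\alpha(G)\le2d\,\alpha(G)$. Hence

$$
\Gamma(p)\le11nA+6dA\,\alpha(G)\le28\,dA\,\alpha(G). \qquad ∎
$$

**Proof of Corollary 1.** Zuckerman (2007) proved that, for every $\varepsilon>0$, it is NP-hard to approximate the clique number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$. By complementation, the same holds for the independence number. We may assume that the graph is connected, since adding a vertex adjacent to all others leaves $\alpha(G)$ unchanged.

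Build the guarded environment $p$ with $d=n$. It has polynomial size and rational entries. It is communicating, has at most two successors per pair, and satisfies $n\le D_{\rm loc}\le6n$. It is lazy because $2n(A-1)$ of its $3nA$ pairs are self-loops.

By (2) and Theorem 4(ii), $c^\star(p)^2/(dA)$ equals $\alpha(G)$ up to a universal factor. A function $c$ as in the statement would therefore approximate $\alpha(G)$ within a factor $O(n^{1-2\varepsilon})$ in polynomial time. This implies P = NP. ∎
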